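\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\tilde O}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\mat}{mat}

\begin{document}

\title{A Three-Regime Law for Model Order in Independent Vector Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Efficient kurtosis-based separation of one dataset with $T$ samples stops at about $\sqrt T$ components. We determine how far a group of $N$ datasets raises this ceiling. Each dataset has its own unknown $k\times k$ mixing matrix, and corresponding sources share only a random variance envelope, whose variance is $v$. Up to logarithmic factors, the sample threshold is
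\[
T_*=\max\Bigl\{\frac{k^2}{Nv^2},\ \frac{k^{3/2}}{N^{1/3}v},\ \frac kv\Bigr\}.
\]
Above $T_*$, a polynomial-time algorithm separates and aligns all sources, for every light-tailed envelope law and all invertible mixing matrices. Below $T_*$, no polynomial of polylogarithmic degree achieves even weak recovery when the envelope is nearly Gaussian and $v$ is at most inverse polylogarithmic. For $v$ of order one, again up to logarithms, subjects substitute for samples one for one until $N=k^{3/4}$. They then do so at a cube-root rate, and the statistical--computational gap closes at $N=k^{3/2}$.
\end{abstract}

\section{Introduction}

Independent Component Analysis (ICA) separates a linear mixture by exploiting the non-Gaussianity of its sources~\cite{Comon}. Independent Vector Analysis (IVA) separates several mixtures at once, using the dependence between their corresponding sources~\cite{Kim,Hiroe}. The mixtures may be the subjects of a neuroimaging study~\cite{Lee} or the frequency bins of a convolutive recording. In the original model, IVA-L, corresponding sources are uncorrelated but their amplitudes rise and fall together.

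For one dataset, the attainable model order is limited. Bi, Xiao, Bai and Calhoun~\cite{Bi} showed that a balanced mixture of $R$ sources of excess kurtosis $\kappa$ keeps only $O(\kappa/R)$ contrast, and derived the screening condition $R\lesssim\kappa\sqrt T$. Auddy and Yuan~\cite{AY} showed that, at fixed kurtosis, $k$ sources need about $k$ samples statistically but about $k^2$ for low-degree polynomial algorithms. The motivation of~\cite{Bi} is group imaging at high model order, and it leaves both IVA-L and adaptive purification for future work. In spatial analyses $T$ is the number of voxels, so it is the number of subjects that an investigator can increase. The question is how much model order those subjects buy.

Existing multi-dataset theory does not answer this. Anderson \emph{et al.}~\cite{Anderson} give identifiability conditions and Cram\'er--Rao bounds for IVA, which do not say when a solution can be found. Shared-response models~\cite{Richard} rely on correlation between subjects. Separation by changing variances~\cite{Pham} can work with nearly $k$ samples~\cite{BiEnv}, but there the mixing is common and the samples arrive grouped by environment. In IVA-L every subject has its own mixing, and every sample has its own unobserved variances. To our knowledge, the best previous guarantee for growing $k$ is the $k^2$ obtained by treating the subjects separately.

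The answer has three regimes because there are three obstacles. Pairs of samples reveal the span of the envelopes once $NTv^2\gg k^2$. They do not reveal the individual envelopes within that span; this takes triples of samples and $N(Tv)^3\gg k^{9/2}$. Finally, each subject's own mixing matrix costs $Tv\gg k$. This paper contributes:
\begin{itemize}
\item[(i)] A \emph{group impossibility law} (Theorem~\ref{thm:lower}): below $T_*$, low-degree polynomials fail to estimate the sources. Below $k/v$, all estimators fail.
\item[(ii)] A \emph{blind purification algorithm} (Theorem~\ref{thm:upper}): half of the group supplies sample weights that isolate single sources in the other half. It runs in polynomial time and succeeds above $T_*$.
\item[(iii)] A \emph{two-sided model-order ceiling} (Corollary~\ref{cor:order}): $k_*=\min\{v\sqrt{NT},\,(vT)^{2/3}N^{2/9},\,vT\}$.
\end{itemize}

\section{Model and Main Results}

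\subsection{Setup and Notation}

For subjects $n\le N$ and samples $t\le T$, we observe
\begin{equation}\label{eq:model}
x_{nt}=A_ns_{nt}\in\R^k,\qquad s_{nt,j}=\sqrt{w_{tj}}\,z_{nt,j},
\end{equation}
with unknown invertible $A_n$. The variables $w_{tj}$ and $z_{nt,j}$ are all independent. The \emph{envelopes} $w_{tj}\ge0$ have a common law with mean $1$ and variance $v>0$. The $z_{nt,j}$ have mean $0$ and variance $1$. For a fixed $K\ge3$ and all $p\ge2$ we assume
\begin{equation}\label{eq:tails}
v\le K,\qquad \|w_{tj}-1\|_{L^p}\le Kp\sqrt v,\qquad \|z_{nt,j}\|_{L^p}\le K\sqrt p .
\end{equation}
For Gaussian $z$, each source has excess kurtosis $\kappa=3v$. Put
\begin{equation}\label{eq:Tstar}
T_*:=\max\Bigl\{\frac{k^2}{Nv^2},\ \frac{k^{3/2}}{N^{1/3}v},\ \frac kv\Bigr\}.
\end{equation}
We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $e_j$ for the coordinate vectors, $\one$ for the all-ones vector and $\cum$ for a joint cumulant.

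\emph{Remark (the $1/R$ law persists).}
Let $z$ be Gaussian and let $y=\sum_nu_n^\top x_{nt}$ have unit variance. Given the envelopes, $y$ is Gaussian with variance $\sum_jc_jw_{tj}$, where $c_j=\sum_n(A_n^\top u_n)_j^2$. Hence $\kappa(y)=\kappa\sum_jc_j^2$, which is the law of~\cite{Bi} for every $N$. The gain from the group therefore does not show in the contrast of a balanced projection.

The lower bound rests on the following estimate. Consider vectors $u_a\in\R^k$ divided into independent families. Each family is either (a) one standard Gaussian vector, (b) a uniformly random orthogonal frame of vectors of length $\sqrt k$, or (c) such a frame inside $\one^\perp$. For a multiset $\alpha$ of labels, define the power sum $p_\alpha=\sum_{j=1}^k\prod_{a\in\alpha}u_{aj}$.

\begin{proposition}[Cumulants of power sums]\label{prop:cum}
If $d\ge1$, $\sum_{i=1}^r|\alpha_i|\le d$ and $k\ge8d^2$, then
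\[
|\cum(p_{\alpha_1},\dots,p_{\alpha_r})|\le k\,(r-1)!\,(6d^2)^{d+r-1}.
\]
\end{proposition}

\begin{proof}
We use a Schwinger--Dyson recursion, a standard device for orthogonal integrals~\cite{CGM}, and track its constants. Discard the labels that do not occur. For $h\le d$, let $M(h,r)$ be the largest value of $|\cum|/k$ over $r$ multisets of total size at most $h$. With $\Lambda=6d^2$, we prove $M(h,r)\le(r-1)!\Lambda^{h+r-1}$ by induction on $h+r$.

Take a maximizing tuple. If $\alpha_1$ is empty, then $p_{\alpha_1}=k$ and the claim is clear. Otherwise write $\alpha_1=\gamma+a$. Let $F$ be empty in case (a), the family of $a$ in case (b), and that family together with $\one$ in case (c). Put $P=I-k^{-1}\sum_{b\in F}u_bu_b^\top$. Given the other vectors, $u_a$ is either Gaussian or uniform on a sphere of dimension $k-|F|$ with tangent projection $P$. For a polynomial vector field $V$, integration by parts gives
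\[
(1-|F|/k)\,\E\langle u_a,V\rangle=\E\tr(P\,\partial V/\partial u_a).
\]
Take $V_j=\Phi\prod_{c\in\gamma}u_{cj}$, where $\Phi=\exp(\sum_{i\ge2}\lambda_ip_{\alpha_i})$ is a formal series. Divide by $\E\Phi$ and extract the coefficient of $\lambda_2\cdots\lambda_r$. This yields
\[
(1-|F|/k)\cum(p_{\alpha_1},\dots,p_{\alpha_r})=\sum_{i=1}^r\cum\bigl(G_i,(p_{\alpha_l})_{l\ne1,i}\bigr).
\]
Here, with $\gamma(a)$ denoting the multiplicity of $a$ in $\gamma$,
\[
G_1=\gamma(a)\Bigl(p_{\gamma-a}-\frac1k\sum_{b\in F}p_{\gamma-a+2b}\Bigr),\qquad
G_i=\alpha_i(a)\Bigl(p_{\gamma+\alpha_i-a}-\frac1k\sum_{b\in F}p_{\gamma+b}\,p_{\alpha_i-a+b}\Bigr)\quad(i\ge2).
\]
Factors of $\one$ may be deleted from a power sum. For the products, use
\[
\cum(pp',J)=\cum(p,p',J)+\sum_{S\subseteq J}\cum(p,S)\cum(p',J\setminus S),
\]
where $J$ lists the other $r-2$ arguments. Since $\sum_S|S|!\,(r-2-|S|)!=(r-1)!$, induction bounds the last sum by $k^2(r-1)!\Lambda^{h+r-2}$. The multiplicities of $a$ total at most $d$, and $|F|\le2d$. Therefore
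\[
\Bigl(1-\frac{2d}k\Bigr)M(h,r)\le\frac{2d^2}{k}M(h,r)+(r-1)!\bigl(d\Lambda^{h+r-3}+2d^2\Lambda^{h+r-2}\bigr).
\]
As $k\ge8d^2$, the claim follows.
\end{proof}

\subsection{Group Impossibility Law}

Let $a_1,\dots,a_k$ be the columns of an orthogonal $A_1$. Up to signs and order, they are encoded by the normalized kurtosis tensor
\[
\mathcal K=\sum_{j=1}^ka_j^{\otimes4},\qquad\|\mathcal K\|_F^2=k .
\]
The zero estimator has squared error $k$. If an orthonormal basis satisfies $\frac1k\sum_j\langle\hat a_j,a_j\rangle^4\ge c$, then $c\sum_j\hat a_j^{\otimes4}$ has squared error at most $(1-c^2)k$. An error of $(1-o(1))k$ thus means that even weak recovery has failed.

Call the envelope law \emph{$D$-matched} if it is supported in $[\frac12,\frac32]$ and its first $D$ moments are those of $N(1,v)$. For $D\ge2$ and $v\le1/(16D)$, such a law exists and satisfies~\eqref{eq:tails}. One example is $1+\sqrt v\,\xi$, where $\xi$ follows the $D$-point Gauss--Hermite quadrature rule, whose nodes lie in $[-2\sqrt D,2\sqrt D]$.

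\begin{theorem}[Group Lower Bound]\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $N\ge1$, $2\le D\le\sqrt k/C$ and $v\le1/(16D)$. Let the $A_n$ be independent Haar orthogonal matrices, $z$ Gaussian, and the envelope law $D$-matched. If $T\le T_*/(D\log k)^C$, then every tensor-valued polynomial $f$ of degree at most $D$ in the data $X=(x_{nt})$ satisfies
\begin{equation}\label{eq:lower}
\E\|f(X)-\mathcal K\|_F^2\ge\Bigl(1-\frac{C}{\log k}\Bigr)k .
\end{equation}
If $Tv\le k/\log^2k$, then~\eqref{eq:lower} holds for every measurable $f$.
\end{theorem}

\begin{proof}
Throughout, $C'$ denotes absolute constants that do not depend on $C$. Note that $\|\E\mathcal K\|_F^2=3k/(k+2)\le3$.

\emph{Step 1: all estimators.}
Given the envelopes, only subject $1$ carries information on $A_1$. Comparing each of its samples with $N(0,I)$ gives
\[
I(A_1;X)\le\tfrac12Tk\,\E(w-1-\log w)\le C'Tkv .
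\]
The posterior mean $F=\E[\mathcal K\mid X]$ is a four-linear form bounded by $1$ on unit vectors. For fixed $F$, the map $A_1\mapsto\langle F,\mathcal K\rangle$ is therefore $4\sqrt k$-Lipschitz in Frobenius norm. It is unchanged by column sign flips, so we may restrict to $SO(k)$. There a centered $\ell$-Lipschitz function $g$ satisfies $\log\E e^{\lambda g}\le C'\lambda^2\ell^2/k$~\cite[Ch.~5]{Meckes}. The Donsker--Varadhan inequality now gives $\E\langle F,\mathcal K-\E\mathcal K\rangle\le C'\sqrt{Tkv}$. The minimum error is
\[
k-\E\langle F,\mathcal K\rangle\ge k-3-C'\sqrt{Tkv},
\]
which proves the last assertion. From now on assume $Tv>k/\log^2k$. Then $T_*$ is one of the first two terms of~\eqref{eq:Tstar}.

\emph{Step 2: reduction to conditional cumulants.}
This step is a conditional form of the cumulant bound of Schramm and Wein~\cite{SW}. Put $\xi_t=(w_t-\one)/\sqrt v$ and
\[
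\Delta_{nt}=\sqrt v\,A_n\diag(\xi_t)A_n^\top,\qquad \Psi(\theta)=\tfrac12\sum_{n,t}\theta_{nt}^\top\Delta_{nt}\theta_{nt}.
\]
Given $(A,\xi)$, the $x_{nt}$ are independent $N(0,I+\Delta_{nt})$ vectors.

For the moment let the $\xi_t$ be standard Gaussian, and work with formal series in $\theta$. Let $\mathcal G$ be either the trivial $\sigma$-field or
\[
\mathcal G_2=\sigma\bigl(\langle\xi_t,\xi_{t'}\rangle,\ \langle\one,\xi_t\rangle:\ t,t'\le T\bigr).
\]
Conditioning on $\mathcal G_2$ averages over a common orthogonal transformation of all the $\xi_t$ that fixes $\one$. It therefore maps polynomials in $\xi$ to polynomials of no larger degree. Define
\[
c(\theta)=\sum_\alpha c_\alpha\theta^\alpha:=\frac{\E[\mathcal Ke^{\Psi}\mid\mathcal G]}{\E[e^{\Psi}\mid\mathcal G]}=\sum_{m\ge0}\frac1{m!}\cum(\mathcal K,\underbrace{\Psi,\dots,\Psi}_m\mid\mathcal G).
\]
Each $c_\alpha$ is a polynomial in $\xi$ of degree at most $|\alpha|/2$, and $\E[\mathcal Ke^\Psi]=\E[c\,e^\Psi]$. Up to degree $D$ in $\theta$, this identity and the numbers $\E\|c_\alpha\|_F^2$ involve only the first $D$ moments of $\xi$. They remain unchanged, with the same polynomials $c_\alpha$, under the $D$-matched law.

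Under that law, $\E[f(X)\mid A,\xi]=(e^{\Psi(\partial)}e^{\|\partial\|^2/2}f)(0)$. Consequently
\[
\E\langle\mathcal K,f(X)\rangle=\sum_{|\alpha|\le D}\E\langle c_\alpha,\partial^\alpha f(X)\rangle .
\]
Since $w\ge\frac12$, we may write $X=X'+Z/\sqrt2$ with $Z$ standard Gaussian and independent of $(A,\xi,X')$. Integration by parts replaces $\partial^\alpha f(X)$ by $2^{|\alpha|/2}\mathrm{He}_\alpha(Z)f(X)$. Orthogonality of the Hermite polynomials and Cauchy--Schwarz give
\[
\E\langle\mathcal K,f\rangle\le(\mathcal B\,\E\|f\|_F^2)^{1/2},\qquad \mathcal B:=\sum_{|\alpha|\le D}2^{|\alpha|}\alpha!\,\E\|c_\alpha\|_F^2 .
\]
Hence $\E\|f-\mathcal K\|_F^2\ge k-\mathcal B$, and it suffices to show $\mathcal B\le4$.

If a form of degree $2m$ is given by a tensor $H$, its coefficients satisfy $\sum_\alpha\alpha!\,h_\alpha^2\le(2m)!\,\|H\|_F^2$. Since $(2m)!\le(2^mm!)^2$,
\begin{equation}\label{eq:B}
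\mathcal B\le3+\sum_{1\le m\le D/2}4^m\sum_{(n_1,t_1),\dots,(n_m,t_m)}\E\bigl\|\cum(\mathcal K,\Delta_{n_1t_1},\dots,\Delta_{n_mt_m}\mid\mathcal G)\bigr\|_F^2 .
\end{equation}
The right side is computed with Gaussian $\xi$.

Each entry of a cumulant in~\eqref{eq:B} is $v^{m/2}k^{-(m+2)}$ times a cumulant of power sums in the $\xi_t$ and the rows of the matrices $\sqrt kA_n$. By sign symmetry it vanishes unless every row occurs an even number of times. At most $(2m+3)!!\,k^{m+2}$ entries are therefore nonzero.

For a tuple $(n_i,t_i)_{i\le m}$, let $N_0$ count its distinct subjects other than $1$, and let $T_0$ count its distinct samples. There are at most $(m+1)^{2m}$ equality patterns, and each is realized by at most $N^{N_0}T^{T_0}$ tuples.

\emph{Step 3: the case $T_*=k^2/(Nv^2)$.}
Take $\mathcal G$ trivial. By Proposition~\ref{prop:cum} and the count of entries, each expectation in~\eqref{eq:B} is at most $(C'D)^{C'm}(v/k)^m$.

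View the pairs $(n_i,t_i)$ as the edges of a bipartite multigraph. By independence, the cumulant vanishes unless this graph is connected and contains subject $1$. This forces $N_0+T_0\le m$. By the symmetry $\xi_t\mapsto-\xi_t$, we may also assume $T_0\le m/2$. Apart from the factor $(C'D)^{C'm}$, a pattern thus contributes at most
\[
N^{m-T_0}T^{T_0}(v/k)^m=\Bigl(\frac{NTv^2}{k^2}\Bigr)^{T_0}\Bigl(\frac{Nv}k\Bigr)^{m-2T_0}.
\]
Here $NTv^2/k^2=T/T_*$, and $Nv/k=(T/T_*)\,k/(Tv)\le(T/T_*)\log^2k$. For large $C$, summing the geometric series gives $\mathcal B\le4$.

\emph{Step 4: the case $T_*=k^{3/2}/(N^{1/3}v)$.}
Take $\mathcal G=\mathcal G_2$. This conditioning has two effects.

First, subjects that occur once or twice drop out. The columns of $A_n$ are exchangeable, so $\E[\Delta_{nt}\mid\xi]$ and $\E[\Delta_{nt}\otimes\Delta_{nt'}\mid\xi]$ are $\mathcal G_2$-measurable. Suppose a subject $n\ne1$ occurs once or twice in the tuple. Then every conditional moment entering the cumulant factors between the arguments of that subject and the other arguments. The cumulant therefore vanishes, and we may assume $N_0\le m/3$.

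Second, samples that occur once are suppressed. Let $T_1$ be their number, and relabel the distinct samples as $1,\dots,T_0$. Gram--Schmidt applied to $\one,\xi_1,\dots,\xi_{T_0}$ gives
\[
\xi_i=\sum_{\ell=0}^i g_{\ell i}u_\ell,\qquad u_0=\one,
\]
where $(u_\ell)_{\ell\ge1}$ is a frame of type (c), independent of $\mathcal G_2$. The coefficients are $\mathcal G_2$-measurable, with $kg_{ii}^2\sim\chi^2_{k-i}$ and $g_{\ell i}\sim N(0,1/k)$ for $\ell<i$.

Expand the cumulant multilinearly into at most $(m+1)^m$ terms. A term vanishes unless each $u_\ell$ with $\ell\ge1$ occurs an even number of times. Choosing an off-diagonal coefficient in place of a diagonal one changes at most two parities. Each surviving term thus has at least $T_1/2$ off-diagonal coefficients. By H\"older's inequality, the product of its coefficients has $L^2$ norm at most $(C'm)^{m}k^{-T_1/4}$. Proposition~\ref{prop:cum} now bounds each expectation in~\eqref{eq:B} by $(C'D)^{C'm}(v/k)^mk^{-T_1/2}$.

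We have $T_0\le T_1+(m-T_1)/2$. Also $T>k/\log^2k$, so $\sqrt T\le(T/\sqrt k)\log k$. Apart from $(C'D)^{C'm}$, a pattern contributes at most
\[
N^{m/3}\Bigl(\frac vk\Bigr)^m\Bigl(\frac T{\sqrt k}\Bigr)^{T_1}T^{(m-T_1)/2}\le\Bigl(\frac{N^{1/3}Tv\log k}{k^{3/2}}\Bigr)^m=\Bigl(\frac{T\log k}{T_*}\Bigr)^m .
\]
Again $\mathcal B\le4$ for large $C$.
\end{proof}

\emph{Remark (scope).}
For the first two terms of $T_*$, the theorem concerns low-degree polynomials. This is a standard form of evidence for computational hardness~\cite{SW}; it is not a bound for all polynomial-time algorithms. With $D$ polylogarithmic, the theorem allows $v$ within a polylogarithmic factor of a constant. It is a worst-case statement over envelope laws.

\subsection{Purification Across Subjects}

If the envelope of source $j$ were known, weighting the samples by its fluctuation would give a covariance matrix dominated by that source. The algorithm learns such weights from other subjects. It uses the value of $v$ but no other knowledge of the source laws.

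\begin{theorem}[Blind Group Purification]\label{thm:upper}
Let $k,N\ge2$ and $L=\log(kNT)$. There are constants $C_0>C_1$, depending only on $K$, and a randomized polynomial-time algorithm with the following guarantee. Under~\eqref{eq:model}--\eqref{eq:tails}, suppose $T\ge L^{C_0}T_*$. Then, with probability at least $1-(kNT)^{-1}$, the algorithm returns vectors $h_{nj}$ such that, for one permutation $\pi$ common to all subjects,
\begin{equation}\label{eq:upper}
\max_{n,j}\ \min_\pm\ \|A_n^\top h_{nj}\pm e_{\pi(j)}\|^2\le L^{C_1}\Bigl(\frac{k}{Tv}+\frac{k}{NTv^2}\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
\emph{Conventions.}
Split the samples into one whitening block and ten blocks of sample pairs. We rename $T$ to be the number of samples or pairs per block, which changes it by a constant factor. Split the subjects into groups $G_1,G_2$, each of size at least $N/3$.

We write $a\lesssim b$ for $a\le L^cb$, with $c$ depending only on $K$, and $\tO(b)$ for a term of norm $\lesssim b$. For random $a$, the bound refers to $L^p$ norms with $p=O(L)$, conditionally on the variables held fixed. By Markov's inequality it then holds outside an event of probability $(kNT)^{-100}$. We discard these events as we go. Set
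\[
\varepsilon=(T_*/T)^{1/4},\qquad\beta=1+\frac1{Nv},\qquad\tau=\frac{Tv}\beta,\qquad\rho=1+\frac{k^2}\tau,\qquad\mu=\frac\rho{\sqrt{N\tau}} .
\]
For large $C_0$, every $\tO(\varepsilon)$ term below is smaller than any prescribed constant. Since $1/\tau=1/(Tv)+1/(NTv^2)$, the definition~\eqref{eq:Tstar} gives
\begin{equation}\label{eq:small}
\frac kT\lesssim\frac k\tau\lesssim\varepsilon^4,\qquad\frac{k^2}{NT}\lesssim\frac{k^2}{N\tau}\lesssim\varepsilon^4,\qquad\mu^2\sqrt k\lesssim\frac{\sqrt k}{N\tau}+\frac{k^{9/2}}{N\tau^3}\lesssim\varepsilon^4 .
\end{equation}

We use the matrix Rosenthal inequality~\cite[Thm.~A.1]{CGT} in the following form, obtained by symmetrization and dilation. Let $Z_i$ be independent centered matrices whose number and dimensions are polynomial in $kNT$. If each $\|Z_i\|\lesssim b$, then
\begin{equation}\label{eq:ros}
\Bigl\|\sum Z_i\Bigr\|\lesssim\Bigl\|\sum\E Z_iZ_i^\top\Bigr\|^{1/2}+\Bigl\|\sum\E Z_i^\top Z_i\Bigr\|^{1/2}+b .
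\end{equation}
Say that a centered vector $\zeta$ has \emph{scale} $\sigma$ if $|\langle u,\zeta\rangle|\lesssim\sigma$ for each unit $u$. Minkowski's inequality then gives $\|P^\top\zeta\|\lesssim\sigma\|P\|_F$. If $\mathcal E$ has independent rows of scale $\sigma$, applying~\eqref{eq:ros} over the rows gives, for fixed $Y$ and $P$,
\begin{equation}\label{eq:chevet}
\|Y^\top\mathcal EP\|\lesssim\sigma\bigl(\|Y\|\,\|P\|_F+\|Y\|_F\|P\|\bigr).
\end{equation}
Also by~\eqref{eq:ros}, the sample covariance of $T$ independent isotropic vectors of scale $1$ in $\R^k$ is $I+\tO(\sqrt{k/T})$.

\emph{Step 1: whitening and quadratic features.}
Let $\hat\Sigma_n=\frac1T\sum_tx_{nt}x_{nt}^\top$ on the whitening block. Put $B_n=\hat\Sigma_n^{-1/2}A_n$ and $\tilde x_{nt}=\hat\Sigma_n^{-1/2}x_{nt}$. The matrix $\Gamma_n=B_n^\top B_n$ is the inverse sample covariance of the sources, so $\Gamma_n=I+\tO(\sqrt{k/T})$. For a pair $(t,t')$ in another block, indexed by $t$, define
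\[
\phi_{nt}=\frac{\tilde x_{nt}\tilde x_{nt}^\top-\tilde x_{nt'}\tilde x_{nt'}^\top}{\sqrt{2v}}=B_n\diag(\xi_t)B_n^\top+\eta_{nt},\qquad\xi_t=\frac{w_t-w_{t'}}{\sqrt{2v}} .
\]
The $\xi_t$ are isotropic of scale $1$, and all $w_{tj}\lesssim1$. Given the envelopes, the $\eta_{nt}$ are independent and centered. By the Hanson--Wright inequality~\cite{RV}, any stack $(\eta_{nt})_{n\in G}$ has scale $v^{-1/2}$.

For a block and a group $G_g$, let $\psi_t=|G_g|^{-1/2}(\phi_{nt})_{n\in G_g}$. The matrix with rows $\psi_t/\sqrt T$ is
\[
\Phi_g=U\mathcal L_g^\top+\mathcal E_g,\qquad\mathcal L_gu=|G_g|^{-1/2}\bigl(B_n\diag(u)B_n^\top\bigr)_{n\in G_g},
\]
where $U$ has rows $\xi_t/\sqrt T$. Both $U^\top U$ and $\mathcal L_g^\top\mathcal L_g$ equal $I+\tO(\varepsilon)$. Put $\lambda=(Nv)^{-1/2}$ and $r=k/\sqrt{Tv}$. The rows of $\mathcal E_g$ have scale $\lambda/\sqrt T$ and dimension at most $Nk^2$. Hence
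\begin{equation}\label{eq:E}
\|\mathcal E_g\mathcal L_g\|\lesssim\lambda,\qquad\|U^\top\mathcal E_g\|\lesssim r,\qquad\|\mathcal E_g\|\lesssim\lambda+r,\qquad\|\mathcal E_g\|_F\lesssim r\sqrt T .
\end{equation}

\emph{Step 2: the envelopes up to rotation.}
We construct a matrix $P$ with $k$ columns such that, for some unknown orthogonal $\Omega$,
\begin{equation}\label{eq:decoder}
\mathcal L_1^\top P=\Omega+\tO(\varepsilon),\qquad\lambda\|P\|\lesssim\sqrt\beta .
\end{equation}
The first term of $T_*$ gives $\lambda r\le\varepsilon^2$. So at least one of $\lambda$ and $r$ is at most $\varepsilon$.

If $\lambda\le\varepsilon$, use $G_1$ on two blocks, marking the second by a prime. By~\eqref{eq:chevet} and~\eqref{eq:E}, $\|\mathcal E_1'\mathcal E_1^\top\|\lesssim\lambda(\lambda+r)$. Thus $\Phi_1'\Phi_1^\top=U'U^\top+\tO(\varepsilon)$. Let $V$ hold the top $k$ right singular vectors of this matrix. By Wedin's theorem, $U^\top V$ is within $\tO(\varepsilon)$ of an orthogonal matrix. Take $P=\Phi_1^\top V$. Then $\mathcal L_1^\top P=U^\top V+\tO(\varepsilon)$ and $\lambda\|P\|\lesssim\lambda(1+\lambda+r)\lesssim1$.

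If $r\le\varepsilon$, use both groups on one block. Now $\|\mathcal E_1^\top\mathcal E_2\|\lesssim r(\lambda+r)$, so $\Phi_1^\top\Phi_2=\mathcal L_1\mathcal L_2^\top+\tO(\varepsilon)$. Let $P$ hold its top $k$ left singular vectors. Wedin's theorem and $\lambda\le\sqrt\beta$ give~\eqref{eq:decoder}.

\emph{Step 3: weighted covariances.}
Call $P$ a \emph{decoder on $G_g$} if it has at most $k$ columns, $\|\mathcal L_g^\top P\|\lesssim1$ and $\lambda\|P\|\lesssim\sqrt\beta$. On a fresh block, put $y_t=P^\top\psi_t$. Let $Y$ have rows $y_t$, and let $H=\frac1T\sum_t\xi_ty_t^\top=U^\top\Phi_gP$. The scale bounds and~\eqref{eq:chevet} give
\begin{equation}\label{eq:y}
\|Y\|\lesssim\sqrt{\beta T},\qquad H=\mathcal L_g^\top P+\tO(\varepsilon),\qquad|\langle y_t,u\rangle|\lesssim\sqrt\beta ,
\end{equation}
the last for any unit $u$ chosen independently of the block. For $n\notin G_g$, define
\[
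M_n(u)=\frac1T\sum_t\langle y_t,u\rangle\phi_{nt}=S_n(u)+E_n(u),\qquad S_n(u)=B_n\diag(Hu)B_n^\top .
\]
We now hold the envelopes and the $y_t$ fixed. The $\eta_{nt}$ with $n\notin G_g$ remain independent and centered.

Let $b_j$ be the columns of $B_n$. For a linear map $W$ into symmetric matrices, put $|W|_1=\sup_{\|u\|=1}\|W(u)\|_F$ and $|W|_2=\max_j\sup_{\|u\|=1}\|W(u)b_j\|$. Then
\begin{equation}\label{eq:M}
|S_n|_1,\,|S_n|_2\lesssim1,\qquad|E_n|_1\lesssim\frac k{\sqrt\tau},\qquad|E_n|_2\lesssim\sqrt{\frac k\tau},\qquad\|E_n(u)\|\lesssim\sqrt{\frac k\tau},
\end{equation}
the last for $u$ as in~\eqref{eq:y}. The bounds on $|E_n|_1$ and $|E_n|_2$ are~\eqref{eq:chevet} for the rows $\eta_{nt}$ and $\eta_{nt}b_j$. The last bound is~\eqref{eq:ros}, with $\|\E\eta_{nt}^2\|\lesssim k/v$ and $b=k/\sqrt{\tau T}$. Since $\|\sum_cS_n(e_c)^2\|\lesssim1$, it follows that
\begin{equation}\label{eq:rho}
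|M_n|_1^2\lesssim\rho,\qquad\Bigl\|\sum_cM_n(e_c)^2\Bigr\|\lesssim\rho .
\end{equation}

\emph{Step 4: triples of samples determine the rotation.}
Apply the decoder~\eqref{eq:decoder} on three fresh blocks, indicated by superscripts, and form
\[
\mathcal T_{abc}=\frac1{|G_2|}\sum_{n\in G_2}\tr\bigl(M_n^1(e_a)M_n^2(e_b)M_n^3(e_c)\bigr).
\]
The trace cancels each subject's own rotation, which is why subjects can be averaged. Let $o_1,\dots,o_k$ be the rows of $\Omega$, and put $\mathcal O=\sum_jo_j^{\otimes3}$.

For a family of matrices $\mathcal X=(\mathcal X_a)$, define the norm
\[
\nu(\mathcal X)=\max\Bigl\{\Bigl\|\sum_a\mathcal X_a\mathcal X_a^\top\Bigr\|,\ \Bigl\|\sum_a\mathcal X_a^\top\mathcal X_a\Bigr\|\Bigr\}^{1/2}.
\]
Cauchy--Schwarz gives $\|\sum_a\mathcal X_a\otimes\mathcal X'_a\|\le\nu(\mathcal X)\nu(\mathcal X')$. We identify a three-tensor with its slices along the first index. Then $\nu$ is the largest Frobenius norm obtained by contracting the second or third index with a unit vector. In particular $\nu(\mathcal O)=1$.

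Write $\mathcal T=\mathcal S+\mathcal D+\mathcal N$. Here $\mathcal S$ uses the factors $(S^1,S^2,S^3)$, $\mathcal N$ uses $(E^1,M^2,M^3)$, and $\mathcal D$ collects the three remaining terms, which all begin with $S^1$.

\emph{The term $\mathcal S$.} The contribution of one subject is the symmetric tensor $(\Gamma_{jl}\Gamma_{lm}\Gamma_{mj})_{jlm}$, with its indices contracted against $H^1,H^2,H^3$. Contracting this symmetric tensor with a unit $u$ gives the entrywise product $\Gamma\circ(\Gamma\diag(u)\Gamma)$. That matrix is within $\tO(\varepsilon)$ of $\diag(u)$ in Frobenius norm. Since $H^i=\Omega+\tO(\varepsilon)$, we get $\nu(\mathcal S-\mathcal O)\lesssim\varepsilon$.

\emph{The term $\mathcal D$.} For linear maps $W,W'$ into symmetric matrices and a unit vector $u$,
\[
\sum_{a,c}\tr\bigl(S_n^1(e_a)W(u)W'(e_c)\bigr)^2\le\|H^1\|^2\sum_{j,c}\langle W(u)b_j,W'(e_c)b_j\rangle^2\lesssim|W|_1^2\,|W'|_2^2 .
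\]
The same holds with the roles of $W$ and $W'$ exchanged. By~\eqref{eq:M}, each subject's contribution to $\mathcal D$ has $\nu\lesssim k/\sqrt\tau$. These contributions are independent and centered. Applying~\eqref{eq:ros} to their two unfoldings gives $\nu(\mathcal D)\lesssim k/\sqrt{N\tau}\lesssim\varepsilon$.

\emph{The term $\mathcal N$.} This term can be much larger than $\mathcal O$ in the norm $\nu$. We claim, however, that for every family $\mathcal X$ independent of the first block's $\eta_{nt}$, $n\in G_2$,
\begin{equation}\label{eq:key}
\Bigl\|\sum_a\mathcal N_a\otimes\mathcal X_a\Bigr\|\lesssim\mu\,\nu(\mathcal X).
\end{equation}
Hold $\mathcal X$ and the other two blocks fixed, and write $\mathcal X(y)=\sum_ay_a\mathcal X_a$. The matrix in~\eqref{eq:key} is the following sum of independent centered terms:
\[
\frac1{|G_2|T}\sum_{n,t}F_{nt}\otimes\mathcal X(y_t),\qquad(F_{nt})_{bc}=\tr\bigl(\eta_{nt}M_n^2(e_b)M_n^3(e_c)\bigr).
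\]
For unit $u$, the bounds~\eqref{eq:rho} give
\[
\E\|F_{nt}^\top u\|^2\lesssim v^{-1}\sum_c\|M_n^2(u)M_n^3(e_c)\|_F^2\lesssim\rho^2/v .
\]
In the same way, $\E\|F_{nt}u\|^2\lesssim\rho^2/v$ and $\|F_{nt}\|_F\lesssim\rho\sqrt{k/v}$. Moreover $\sum_t\mathcal X(y_t)\mathcal X(y_t)^\top\preceq\|Y\|^2\sum_a\mathcal X_a\mathcal X_a^\top$, and likewise for the transposes. Both variance matrices in~\eqref{eq:ros} therefore have norm
\[
\lesssim\frac{N(\rho^2/v)\,\beta T}{N^2T^2}\,\nu(\mathcal X)^2=\mu^2\nu(\mathcal X)^2 .
\]
Since $\|\mathcal X(y_t)\|\le\|y_t\|\,\nu(\mathcal X)\lesssim\sqrt{k\beta}\,\nu(\mathcal X)$, each summand has norm $\lesssim\mu\,\nu(\mathcal X)\,k/\sqrt{NT}$. With~\eqref{eq:small}, this proves~\eqref{eq:key}. Taking $\mathcal X_a=e_a$ and $\mathcal X_a=e_a^\top$ also gives $\nu(\mathcal N)\lesssim\mu\sqrt k$.

Now compute a second copy $\mathcal T'$ from three further blocks, with the same decoder. Following the tensor PCA construction of Hopkins, Shi and Steurer~\cite{HSS}, form the $k^2\times k^2$ matrix $Q=\sum_a\mathcal T_a\otimes\mathcal T_a'$. Its noiseless value is
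\[
\Pi=\sum_a\mathcal O_a\otimes\mathcal O_a=\sum_j(o_j\otimes o_j)(o_j\otimes o_j)^\top .
\]
Apply~\eqref{eq:key} to $\sum_a\mathcal N_a\otimes\mathcal T'_a$ and to $\sum_a(\mathcal S+\mathcal D)_a\otimes\mathcal N'_a$, and Cauchy--Schwarz to the remainder. By~\eqref{eq:small},
\begin{equation}\label{eq:Q}
\|Q-\Pi\|\lesssim\mu(1+\mu\sqrt k)+\varepsilon\lesssim\varepsilon .
\end{equation}
This is the only step that uses the middle term of $T_*$.

\emph{Step 5: rounding.}
We use the constrained random contraction of~\cite{MSS,SS} and include the short argument. Put $\delta=10^{-3}$, so that $\|Q-\Pi\|\le\delta$. Let $\mat$ reshape $\R^{k^2}$ into $k\times k$ matrices. By semidefinite programming, find $\tilde Q$ with
\[
\|\tilde Q-Q\|\le2\delta,\qquad\nu\bigl((\mat\tilde Qe_i)_{i\le k^2}\bigr)\le2 .
\]
The matrix $\Pi$ satisfies both constraints with slack.

Draw a standard Gaussian $g\in\R^{k^2}$. For a given $j$, write $g=\gamma\,o_j\otimes o_j+g^\perp$ with independent orthogonal parts. Jensen's inequality and the bound for Gaussian matrix series~\cite{Tropp} give $\E\|\mat\tilde Qg^\perp\|\le\E\|\mat\tilde Qg\|=O(\sqrt{\log k})$. With probability $k^{-O(1)}$, we thus have $\gamma\ge\|\mat\tilde Qg^\perp\|/\delta$. On that event $\|\gamma^{-1}\mat\tilde Qg-o_jo_j^\top\|\le4\delta$. The top left singular vector $u$ of $\mat\tilde Qg$ then satisfies $\langle u,o_j\rangle^4\ge1-\delta$.

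Accept $u$ if $\langle u\otimes u,Q(u\otimes u)\rangle\ge1-2\delta$. The vector just described is accepted. Conversely, every accepted $u$ has $\max_l\langle u,o_l\rangle^2\ge1-3\delta$, so it lies within $0.1$ of some $\pm o_l$. Repeat $k^{O(1)}L$ times and delete near-duplicates up to sign. After relabeling the sources, we obtain unit vectors $\hat o_j$ within $0.1$ of $\pm o_j$ for all $j$.

\emph{Step 6: separation and alignment.}
On a fresh block, compute $M_n(\hat o_j)$ for $n\in G_2$. By~\eqref{eq:y} and~\eqref{eq:M},
\[
M_n(\hat o_j)=B_n\diag(H\hat o_j)B_n^\top+\tO(\sqrt{k/\tau}),\qquad\min_\pm\|H\hat o_j\pm e_j\|\le0.2 .
\]
The matrix $B_n$ is within $\tO(\sqrt{k/\tau})$ of an orthogonal matrix. Let $q_{nj}$ be a unit eigenvector of $M_n(\hat o_j)$ for the eigenvalue of largest modulus. The spectral gap is bounded below, so the Davis--Kahan theorem gives $B_n^\top q_{nj}=\pm e_j+\tO(\sqrt{k/\tau})$.

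The unit vector $P_j=|G_2|^{-1/2}(q_{nj}q_{nj}^\top)_{n\in G_2}$ is a one-column decoder on $G_2$, with $\mathcal L_2^\top P_j=e_j+\tO(\varepsilon)$. Using it on the last block gives vectors $q_{nj}$ for $n\in G_1$, with the same bound and the same labels. Return $h_{nj}=\hat\Sigma_n^{-1/2}q_{nj}$. Since $A_n^\top h_{nj}=B_n^\top q_{nj}$, this proves~\eqref{eq:upper}.
\end{proof}

\begin{corollary}[Group model-order ceiling]\label{cor:order}
Let $N\ge2$ and
\[
k_*=\min\bigl\{v\sqrt{NT},\ (vT)^{2/3}N^{2/9},\ vT\bigr\}.
\]
If $2\le k\le k_*/L^{C_0}$, then all sources can be separated and aligned in polynomial time, with the guarantee~\eqref{eq:upper}. If $k\ge k_*(D\log k)^C$, then in the setting of Theorem~\ref{thm:lower} every polynomial estimator of degree at most $D$ obeys~\eqref{eq:lower}.
\end{corollary}

\begin{proof}
The three terms of $T_*/T$ are the ratios of $k$ to the three terms of $k_*$, raised to the powers $2$, $3/2$ and $1$. Apply Theorems~\ref{thm:upper} and~\ref{thm:lower}.
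\end{proof}

\emph{Remark (subjects must differ).}
Suppose instead that all subjects had identical sources, with independent Haar mixing matrices. Then $x_{nt}=A_nA_1^\top x_{1t}$, and the matrices $A_nA_1^\top$ with $n\ge2$ are independent of $A_1$ and the sources. The other subjects could be simulated from the first and would give no gain. The ceiling rises because subjects share the envelope but have independent fluctuations $z$.

\section{Examples}

The following are consequences of the theorems; no simulations are reported.

\textbf{One subject.}
For $N=1$ and Gaussian $z$, the threshold is $T_*\asymp k^2/\kappa^2$. Theorem~\ref{thm:lower} turns the screening condition of~\cite{Bi}, including its dependence on $\kappa$, into a bound for every low-degree estimator. All $k$ sources are non-Gaussian in this bound.

\textbf{Laplace sources.}
Exponential envelopes and Gaussian $z$ give uncorrelated multivariate Laplace sources with Laplace marginals, and $v=1$. Up to logarithms, the following sample sizes suffice:
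\[
T_*=\begin{cases}k^2/N,&2\le N\le k^{3/4},\\ k^{3/2}/N^{1/3},&k^{3/4}\le N\le k^{3/2},\\ k,&N\ge k^{3/2}.\end{cases}
\]
With as many subjects as sources, $k^{7/6}$ samples are enough, compared with $k^2$ for separate analyses. By Theorem~\ref{thm:lower}, low-degree estimators cannot improve any of these exponents uniformly over envelope laws with $v\ge1/\mathrm{polylog}\,k$.

\textbf{The spherical IVA-L density.}
The density proportional to $e^{-c\|s\|}$ on $\R^N$ corresponds to a Gamma envelope with $v=2/(N+1)$. Here $T_*\asymp Nk^2$, and Theorem~\ref{thm:upper} applies at that sample size. The two usual Laplace models therefore give opposite trends in $T_*$ as $N$ grows.

\section{Conclusion}

We determined, up to logarithmic factors, how the model-order ceiling depends on group size when sources share a variance envelope. The single-dataset value $\kappa\sqrt T$ becomes the minimum of $\kappa\sqrt{NT}$, $(\kappa T)^{2/3}N^{2/9}$ and $\kappa T$. Purification across subjects attains this ceiling in polynomial time, without a preliminary separation, and it also resolves the permutation between subjects. The matching lower bound holds for all estimators in the third regime and for low-degree estimators in the first two. It is proved for moment-matched envelopes; a lower bound for a prescribed law such as the exponential remains open. The algorithm was designed for analysis, and we do not know whether the usual IVA iterations reach the same ceiling. Sources that are correlated across subjects, and samples that are dependent, are not covered.

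\end{document}
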